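\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title[Multivariate Chebyshev inequality for i.i.d.\ means]{Multivariate Chebyshev inequality for i.i.d.\ means beyond three standard errors: sphere packings and the supremum of the PDF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study the optimal bound on the probability that the mean of $n$ i.i.d.\ vectors in $\mathbb R^d$ lies at Mahalanobis distance at least $\epsilon$ from its expectation, for $\epsilon\ge 3\sqrt d$. We prove that it equals $1-(1-d/(n\epsilon^2))^n$ if and only if $n\le K(d)$, and is smaller otherwise. The critical sample size $K(d)$ does not depend on $\epsilon$. It is limited by the density of sphere packings, and $K(d)^{2/d}$ is asymptotically between $1$ and $1.744$ times $d/(2\pi e)$.

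If the standardized PDF is at most $m$ and $2\le n<d$, the optimal bound drops by $(\gamma+o(1))m^{-1/d}$ as $m\to\infty$, with an explicit $\gamma$ given by the reverse isoperimetric inequality. For all $n$ and all feasible $m$, we find the optimal bound to within $10d^{-1/3}$ times the Chebyshev bound. In the plane, with no condition on the PDF, we find it exactly for every $n$ once $\epsilon$ exceeds an absolute constant.
\end{abstract}
\maketitle

\section{Introduction}
Let $X\in\mathbb R^d$ have mean $\mu$ and nonsingular covariance matrix $\Sigma$. The multivariate form of Chebyshev's inequality \cite{chen} states that
\begin{equation}\label{chen}
\Pr\bigl((X-\mu)^T\Sigma^{-1}(X-\mu)\ge\epsilon^2\bigr)\le \frac d{\epsilon^2},
\end{equation}
and it is attained when $\epsilon^2\ge d$ \cite{navarro}. Nishiyama \cite{nishiyama} improved it for vectors with a probability density function (PDF). He showed that the left side is also at most $(2\pi e)^{d/(d+2)}m_\epsilon^{2/(d+2)}$, where $m_\epsilon$ is $(\det\Sigma)^{1/2}$ times the supremum of the PDF on the tail region.

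Such bounds are mostly applied to the mean $\bar X$ of $n$ independent copies of $X$, that is, to the event
\[
D_\epsilon\eqdef\{n(\bar X-\mu)^T\Sigma^{-1}(\bar X-\mu)\ge\epsilon^2\}.
\]
How large can $\Pr(D_\epsilon)$ be, and how much does a known supremum of the PDF of $X$ help? For $n\ge2$ this is no longer a linear problem in the law of $X$. For $d=1$, the non-attainability of (\ref{chen}) by sample means was studied in \cite{ghosh}.

The analogous question for Markov's inequality is well understood far from the mean. For i.i.d.\ nonnegative summands it was treated in \cite{hs,lms}. Without identical distribution it is Samuels' conjecture, recently proved by Ling \cite{ling}; see also \cite{fu,sw}. These results do not control the cross terms in the squared norm of a sum. Indeed, the difference of two independent Bernoulli variables with the same parameter attains Chebyshev's bound, so independence alone gives no improvement here.

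We prove the following results for $\epsilon\ge3\sqrt d$, which means three or more standard errors.
\begin{itemize}
\item The optimal bound is $1-(1-d/(n\epsilon^2))^n$ exactly when $n\le K(d)$. For $n>K(d)$ it is smaller by an amount of exact order $\epsilon^{-2K(d)-2}$, with constants depending only on $d$ (Theorem \ref{main}).
\item Up to factors $e^{o(d)}$, the number $K(d)$ lies between the reciprocal volume of the unit ball and the largest number of points per unit volume with mutual distances at least $1$ (Theorem \ref{packing}).
\item Suppose the standardized PDF is at most $m$ on all of $\mathbb R^d$. We find the exact first-order gain as $m\to\infty$ for $2\le n<d$ (Theorem \ref{iso}). We also find the optimal bound as $d\to\infty$, uniformly in $n$, $m$ and $\epsilon$ (Theorem \ref{high}).
\item For $d=2$ and $\epsilon$ above an absolute constant, a walk on the hexagonal lattice is extremal for every $n$ (Theorem \ref{plane}).
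\end{itemize}
To our knowledge, the optimal bound in this range was not previously known for any $n,d\ge2$.

Several ideas are borrowed. Separating large and small summands, and using a fourth moment for the small ones, is familiar from the nonnegative problem \cite{feige}. Volume estimates for partial sums of vectors appear in \cite{abg,bmmp}, and \cite{bmmp} bounds a related quantity for the cube between $d^{d/2-o(d)}$ and $d^{d+o(d)}$. Our lower bound on $K(d)$ is an averaging argument of Minkowski--Hlawka type.

\section{Main Results}
\textbf{Notation.}
\begin{itemize}
\item $|\cdot|$: Euclidean norm. $\mathbb B$: unit ball of $\mathbb R^d$. $\omega_d\eqdef\vol\mathbb B$. $x_\pm\eqdef\max(\pm x,0)$.
\item $V\eqdef d/\epsilon^2$, \ $p\eqdef V/n$, \ $G_n(x)\eqdef1-(1-x/n)^n$.
\item $C_{n,d}(\epsilon)$: supremum of $\Pr(D_\epsilon)$ over all laws of $X$ with finite nonsingular covariance matrix.
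\item $C_{n,d}(\epsilon,m)$: the same supremum over laws with a PDF $f$ such that $(\det\Sigma)^{1/2}\|f\|_\infty\le m$.
\item A probability measure $\nu$ on the unit sphere is \emph{isotropic} if $\int v\,\mathrm d\nu=0$ and $\int vv^T\mathrm d\nu=I/d$.
\item $K(d)$: the largest $k$ for which some isotropic $\nu$ satisfies
\[
|v_1+\dots+v_j|\ge1\quad\text{for all }1\le j\le k\text{ and all }v_1,\dots,v_j\in\operatorname{supp}\nu .
\]
Repetitions are allowed.
\end{itemize}
The proof of Theorem \ref{packing}, which does not use Section 2.1, shows that $K(d)$ is finite. If $v_0,\dots,v_d$ are the vertices of a regular simplex inscribed in the unit sphere, and the integers $k_i\ge0$ have sum $j$, then
\begin{equation}\label{simplex}
\Bigl|\sum_i k_iv_i\Bigr|^2=\frac{(d+1)\sum_i k_i^2-j^2}{d}\ge\frac{j(d+1-j)}d .
\end{equation}
Hence $K(d)\ge d$.

\subsection{Optimal Chebyshev's inequality for the sample mean}
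We begin with a decomposition and two lemmas, in which $n\ge2$ and $V\le1/9$. Put $\xi=\Sigma^{-1/2}(X-\mu)/(\epsilon\sqrt n)$, and let $S$ be the sum of $n$ independent copies of $\xi$. Then
\[
E\xi=0,\qquad E\xi\xi^T=\frac pd I,\qquad D_\epsilon=\{|S|\ge1\}.
\]
Let $q=\max\{p,\Pr(|\xi|^2>1/3)\}$ and $\lambda=nq$. Markov's inequality gives $V\le\lambda\le3V\le1/3$. Choose an event of probability $q$ that contains $\{|\xi|^2>1/3\}$, using auxiliary randomization if necessary. On this event we call $\xi$ \emph{large}.

Let $B$ have the law of $\xi$ given that it is large, and let $Z$ have the law of $\xi$ given that it is not. Thus $|Z|^2\le1/3$, and if $q>p$ then $|B|^2>1/3$. Let $N$ be the number of large summands in $S$. With $B$ and the copies $Z_i$ of $Z$ independent, define
\begin{gather*}
z=EZ,\qquad s=nE|Z|^2,\qquad u=n|z|,\qquad \kappa=1-1/n,\\
W=Z_1+\dots+Z_{n-1},\qquad U=1-|B+W|^2,\\
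\Delta=\Pr(|S|<1,\ N\le1)-(1-p)^n .
\end{gather*}
The moment conditions give
\begin{equation}\label{moments}
\lambda EB=-(1-q)nz,\qquad \lambda E|B|^2+(1-q)s=V .
\end{equation}
A sum of at most $n$ of the $Z_i$ has second moment at most $s+u^2$, and $E|W|^2=\kappa s+\kappa(1-2/n)u^2$. Expanding $U$ and using (\ref{moments}), we get
\begin{equation}\label{EU}
\lambda EU=(\lambda-V)+(1-\lambda)s+\kappa(2-\lambda)u^2 .
\end{equation}

\begin{lemma}(inequality with a remainder)\label{remainder}
\[
\Delta\ge(1-q)^{n-1}\Bigl(\lambda EU_-+\frac{(\lambda-V)+s+u^2}{18}\Bigr).
\]
\end{lemma}
\noindent\textbf{Proof.}
Let $r=(1-p)/(1-q)=1+(\lambda-V)/(n-\lambda)$. Then $r^{n-1}\le e^{2/9}<5/4$. By convexity, the average of $1,r,\dots,r^{n-1}$ is at most $9/8$. Therefore
\[
(1-p)^n-(1-q)^n\le\tfrac98(\lambda-V)(1-q)^{n-1}.
\]
With $\rho=\Pr(|W+Z_n|\ge1)$, we have
\begin{equation}\label{exact}
\Delta=(1-q)^n(1-\rho)+\lambda(1-q)^{n-1}\Pr(U>0)-(1-p)^n,
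\end{equation}
and so
\begin{equation}\label{reduce}
\frac{\Delta}{(1-q)^{n-1}}\ge\lambda\Pr(U>0)-\tfrac98(\lambda-V)-(1-q)\rho .
\end{equation}

We bound $\rho$ by the fourth moment $\sum_{i,j,k,l}E\ip{Z_i}{Z_j}\ip{Z_k}{Z_l}$. Grouping the terms by which indices coincide gives
\[
\rho\le\frac s3+\kappa\Bigl(\frac4{\sqrt3}su+3s^2+6su^2+u^4\Bigr).
\]
Here $\frac4{\sqrt3}su\le\frac32s^2+\frac89u^2$. By (\ref{moments}), the Cauchy--Schwarz inequality and $q\le1/6$, we have $u^2\le\lambda V/(1-q)^2\le4/75$. Writing $T=(1-q)s$, we obtain
\begin{equation}\label{rho}
(1-q)\rho\le\bigl(\tfrac13+\tfrac92T\bigr)s+\kappa\bigl(\tfrac89+\tfrac4{75}+6T\bigr)u^2 .
\end{equation}

Suppose $q=p$. Then $\lambda=V$ and $T\le1/9$, so the right side of (\ref{rho}) is at most $\frac56s+\frac{13}8\kappa u^2$. Since $U\le1$, we have $\Pr(U>0)\ge EU+EU_-$. By (\ref{EU}), the right side of (\ref{reduce}) is at least $\lambda EU_-+s/18+\kappa u^2/4$.

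Suppose $q>p$. Then (\ref{moments}) gives $T\le1/9-\lambda/3$, so the right side of (\ref{rho}) is at most $(\frac56-\frac32\lambda)s+(\frac{13}8-2\lambda)\kappa u^2$. From $|B+W|^2\ge|B|^2/2-|W|^2$ we get $U\le5/6+|W|^2$. Hence $\mathbf 1_{U>0}\ge\frac65(U_+-|W|^2)$, and (\ref{EU}) gives
\[
\lambda\Pr(U>0)\ge\tfrac65\bigl(\lambda EU_-+(\lambda-V)+(1-2\lambda)s+(2-2\lambda)\kappa u^2\bigr).
\]
As $\lambda\le1/3$, the right side of (\ref{reduce}) is at least $\lambda EU_-+\frac3{40}(\lambda-V)+s/15+\kappa u^2/4$.

In both cases the lemma follows from $\kappa\ge1/2$.\qed

\medskip
Since $(1-q)^{n-1}\ge2/3$ and $|U|=U+2U_-$, Lemma \ref{remainder} and (\ref{EU}) show that
\begin{equation}\label{stable}
(\lambda-V)+s+u^2+\lambda E|U|=O(\Delta),
\end{equation}
with an absolute constant.

\begin{lemma}(nearly extremal laws)\label{limit}\\
Fix $d$, and consider a sequence of laws along which $\Delta/V^2\to0$. The values $n\ge2$ and $V\le1/9$ may vary. Then a subsequence of the laws of $B$ converges weakly to an isotropic measure on the unit sphere.
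\end{lemma}
\noindent\textbf{Proof.}
By (\ref{stable}), $E|U|\to0$ and $E|W|^2\to0$, so $|B|\to1$ in probability. Also $\lambda/V\to1$, $s/\lambda\to0$ and $u/\lambda\to0$. Hence $EB\to0$ by (\ref{moments}), and
\[
EBB^T=\lambda^{-1}\bigl(VI/d-(1-q)nEZZ^T\bigr)\to I/d .
\]
In particular $E|B|^2\to1$, so $|B|^2\to1$ in $L^1$. The first two moments therefore pass to any weak limit.\qed

\begin{theorem}(optimal Chebyshev's inequality for the sample mean)\label{main}\\
Let $\epsilon\ge3\sqrt d$ and $K=K(d)$. If $n\le K$, then
\[
C_{n,d}(\epsilon)=G_n(V)=1-\Bigl(1-\frac d{n\epsilon^2}\Bigr)^n,
\]
and the supremum is attained. If $n>K$, then
\[
c_dV^{K+1}\le G_n(V)-C_{n,d}(\epsilon)\le\frac{V^{K+1}}{(K+1)!},
\]
where $c_d>0$ depends only on $d$.
\end{theorem}
\noindent\textbf{Proof.}
The inequality $C_{n,d}(\epsilon)\le G_n(V)$ is (\ref{chen}) when $n=1$. It follows from $\Delta\ge0$ when $n\ge2$.

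Take $\nu$ as in the definition of $K$. Let $\xi$ be $0$ with probability $1-p$, and otherwise have law $\nu$. Then $|S|\ge1$ whenever the number of nonzero summands is between $1$ and $K$. The probability of more than $K$ nonzero summands is at most $\binom n{K+1}p^{K+1}$. This is zero for $n\le K$, and is always at most $V^{K+1}/(K+1)!$.

Suppose that no $c_d$ exists. Then there is a sequence of laws, with $n>K$ and $V\le1/9$, along which
\begin{equation}\label{contra}
V^{-K-1}\bigl(\Delta+\Pr(|S|<1,\ N\ge2)\bigr)\to0 .
\end{equation}
Since $K\ge1$, Lemma \ref{limit} lets us assume that the law of $B$ tends to an isotropic measure $\nu'$. By the definition of $K$, there is $j$ with $2\le j\le K+1$ such that some $j$ points of $\operatorname{supp}\nu'$ have a sum of norm less than $1$. So a sum of $j$ independent vectors of law $\nu'$ lies in the open unit ball with positive probability.

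Given $N=j$, the vector $S$ converges in law to this sum, because $s+u^2\to0$. Thus $\liminf\Pr(|S|<1\mid N=j)>0$. Finally,
\[
\Pr(N=j)\ge(\lambda/j)^j(1-\lambda)\ge\tfrac23\,j^{-j}V^{K+1}.
\]
This contradicts (\ref{contra}).\qed

\medskip
For example, let $d\ge5$ and $V=0.05$. Since $K(d)\ge5$, the bound $G_n(V)$ is within $3\times10^{-11}$ of the optimum for every sample size.

\subsection{The critical sample size and sphere packings}
Let $\delta_d$ be the largest density of a packing of equal balls in $\mathbb R^d$. We use the standard estimates $\omega_i\le(2\pi e/i)^{i/2}$ and $d\,\omega_d^{2/d}\to2\pi e$, and the following facts.

\begin{prop}(diagonals of projections)\label{horn}\\
If $\beta_1,\dots,\beta_h\in[0,1]$ have integer sum $\ell\ge1$, there are $b_i\in\mathbb R^\ell$ with $|b_i|^2=\beta_i$ and $\sum_i b_ib_i^T=I$.
\end{prop}
This is Horn's theorem \cite{horn} for a projection of rank $\ell$.

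\begin{prop}(Steiner's formula for a sum of segments)\label{steiner}\\
Let $\Pi_J$ be the $|J|$-dimensional volume of $\sum_{i\in J}[0,v_i]$, with $\Pi_\emptyset=1$. Then
\[
\vol\Bigl(\sum_i[0,v_i]+\mathbb B\Bigr)=\sum_{|J|\le d}\omega_{d-|J|}\Pi_J .
\]
\end{prop}
See \cite[Chapters 4 and 5]{schneider}.

\begin{theorem}(growth of the critical sample size)\label{packing}\\
As $d\to\infty$,
\[
e^{-O(\sqrt d\ln d)}\le\omega_dK(d)\le e^{O(d^{2/3})}\,2^d\delta_d .
\]
In particular, $1-o(1)\le\dfrac{2\pi e}{d}K(d)^{2/d}\le1.744+o(1)$.
\end{theorem}
\noindent\textbf{Proof.}
The second statement follows from the first and from the bound $\delta_d\le2^{-(0.599-o(1))d}$ of Kabatiansky and Levenshtein \cite{kl}.

\emph{Upper bound.} Let $\nu$ and $k$ be as in the definition of $K(d)$. By Carath\'eodory's theorem, $\sum_i w_iv_i=0$ for some $w_i>0$ and at most $d+1$ points $v_i\in\operatorname{supp}\nu$.

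Let $t$ increase from $0$, and take a step $v_i$ whenever $tw_i$ reaches a positive integer. Simultaneous steps are taken in any order. Every position of this walk has the form $\sum_i k_iv_i=\sum_i(k_i-tw_i)v_i$ with $-1\le k_i-tw_i\le0$. So the walk stays in $-\sum_i[0,v_i]$. Its first $k+1$ positions form a set $F$ with mutual distances at least $1$. By Proposition \ref{steiner} and $\Pi_J\le1$,
\[
A\eqdef\vol(F+\mathbb B)\le\sum_{i=0}^d\omega_i\binom{d+1}{i+1}\le(d+1)\sum_{i=0}^d\frac{\omega_id^i}{i!}\le e^{O(d^{2/3})}.
\]
The last step holds because $\omega_id^i/i!\le(cd^{2/3}/i)^{3i/2}$ for $i\ge1$, with an absolute constant $c$.

Place translates of $F$ at the points of a Poisson process of intensity $1/A$. Delete every point that is at distance less than $1$ from another translate. Each point survives with probability $1/e$. The survivors have mutual distances at least $1$ and intensity $(k+1)/(eA)$. Balls of radius $1/2$ around them form a packing, so $(k+1)2^{-d}\omega_d\le eA\delta_d$.

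\emph{Lower bound.} Let $d$ be large, and put
\[
\eta=20/\sqrt d,\qquad\ell=\lceil20\sqrt d\rceil,\qquad h=d+1-\ell,\qquad h_0=h-20\ell .
\]
Choose $\beta_1,\dots,\beta_{h_0}$ independently and uniformly in $[0,\eta]$. Their sum is at most $\ell$. Give $\beta_{h_0+1},\dots,\beta_h$ the common value that makes $\sum_i\beta_i=\ell$. Then all $\beta_i$ lie in $[0,1/20]$. Put $x_i=1+\beta_i$ and $w_i=x_i/(d+1)$, so that $\sum_i w_i=1$.

Let $a_i$ be the orthogonal projection of the $i$th basis vector of $\mathbb R^h$ onto the hyperplane with unit normal $(\sqrt{w_1},\dots,\sqrt{w_h})$. Identifying this hyperplane with $\mathbb R^{h-1}$, we have
\[
|a_i|^2=1-w_i,\qquad\sum_i\sqrt{w_i}\,a_i=0,\qquad\sum_ia_ia_i^T=I .
\]
With $b_i$ from Proposition \ref{horn}, define
\[
v_i^\pm=\frac{(a_i,\pm b_i)}{\sqrt{dw_i}}\in\mathbb R^{h-1}\times\mathbb R^\ell=\mathbb R^d .
\]
These are unit vectors, since $1-w_i+\beta_i=dw_i$. The measure with mass $w_i/2$ at each $v_i^\pm$ is isotropic.

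Consider a sum of $j\ge2$ of these vectors, of which $k_i$ come from the pair $v_i^\pm$. Put $t=j/(d+1)$. The component of the sum in $\mathbb R^{h-1}$ has squared norm $\frac{d+1}d\Phi$, where
\[
\Phi=\sum_i\frac{k_i^2}{x_i}-\frac{j^2}{d+1}=\sum_i\frac{(k_i-tx_i)^2}{x_i}.
\]
It suffices to ensure that $\Phi\ge1$.

If $t\le1/2$, the first expression gives $\Phi\ge j(20/21-t)$. This is at least $1$ for $j\ge3$, and also for $j=2$ since $d$ is large.

If $t>1/2$, reduce the vector $(tx_i)_{i\le h_0}$ modulo $1$ into $[-\frac12,\frac12)^{h_0}$. The reduced vector has a PDF bounded by $(1+1/(t\eta))^{h_0}$. If $\Phi<1$ for some $(k_i)$ with sum $j$, its squared norm is less than $1+\eta$. The probability of this is at most
\[
P_j=\omega_{h_0}(1+\eta)^{h_0/2}\Bigl(1+\frac1{t\eta}\Bigr)^{h_0}.
\]
Since $1/(t\eta)\le\sqrt d/10$ and $\sqrt{2\pi e}/10<1/2$, we have $P_j\le2^{-h_0}$ for large $d$. For $j\ge d^3$ we have $t\eta\ge d$, and hence $P_j\le\omega_{h_0}e^{10\sqrt d+1}$.

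Thus the probability of a failure at some $j\le k$ is at most $d^32^{-h_0}+k\,\omega_{h_0}e^{10\sqrt d+1}$. This is less than $1$ for $k=\lfloor e^{-10\sqrt d-2}/\omega_{h_0}\rfloor$. Finally, $d-h_0=O(\sqrt d)$ gives $\omega_{h_0}/\omega_d=e^{O(\sqrt d\ln d)}$.\qed

\subsection{Optimal bounds with known supremum of PDF}
The extremal laws in Theorem \ref{main} have an atom at the mean. A bound on the PDF forces this atom to spread over a set of given volume. The next lemma identifies the shape that costs least. Let $h_Q(v)=\sup_{y\in Q}\ip vy$, and let
\[
r_d\eqdef\biggl(\frac{d!}{d^{d/2}(d+1)^{(d+1)/2}}\biggr)^{1/d}
\]
be the inradius of a regular simplex of volume $1$. This simplex has surface area $d/r_d$.

\begin{prop}(surface area measures)\label{convex}\\
Let $d\ge2$ and let $\nu$ be isotropic.
\begin{enumerate}
\item There is a convex body $L$ with surface area measure $\nu$. For every convex body $Q$, $\int h_Q\,\mathrm d\nu\ge d(\vol L)^{1-1/d}(\vol Q)^{1/d}$.
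\item This body $L$ has the least surface area among its affine images of the same volume.
\item Every convex body has an affine image of volume $1$ and surface area at most $d/r_d$.
\end{enumerate}
\end{prop}
Part (1) consists of Minkowski's existence theorem and his first inequality \cite[Chapters 7 and 8]{schneider}. Part (2) is Petty's theorem \cite{petty}. Part (3) is Ball's reverse isoperimetric inequality \cite{ball}.

\begin{lemma}\label{width}
If $d\ge2$, $\nu$ is isotropic and $Q$ is a convex body, then $\int h_Q\,\mathrm d\nu\ge r_d(\vol Q)^{1/d}$.
\end{lemma}
\noindent\textbf{Proof.}
The body $L$ has surface area $1$. Parts (2) and (3) give $(\vol L)^{1-1/d}\ge r_d/d$. Now apply part (1).\qed

\begin{theorem}(exact first-order gain from the supremum of the PDF)\label{iso}\\
Fix $n,d\ge2$ and $\epsilon\ge3\sqrt d$, and let
\[
\gamma\eqdef\frac{2(n-1)\,r_d}{\epsilon\sqrt n}\,V(1-p)^{n-1+1/d}.
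\]
As $m\to\infty$,
\[
C_{n,d}(\epsilon,m)\le G_n(V)-(\gamma+o(1))\,m^{-1/d}.
\]
If $n<d$, this holds with equality.
\end{theorem}
\noindent\textbf{Proof.}
The constraint says that the PDF of $\xi$ is at most $M=m(\epsilon\sqrt n)^d$. Put $a=r_d((1-p)/M)^{1/d}$. Then $a\to0$ and
\[
\gamma m^{-1/d}=2(n-1)V(1-p)^{n-1}a .
\]

\emph{Upper bound.} Suppose it fails. Then there are $\gamma'<\gamma$ and admissible laws, along a sequence $m\to\infty$, with
\begin{equation}\label{fail}
\Delta\le G_n(V)-\Pr(D_\epsilon)\le\gamma'm^{-1/d}.
\end{equation}
By (\ref{stable}), $E|U|$, $s$ and $u^2$ are $O(a)$, and $q\to p$. So $E|W|^2=O(a)$ and $\rho\to0$, and (\ref{exact}) gives $\Pr(U>0)\to0$. By Lemma \ref{limit}, we may assume that the law of $B$ tends to an isotropic $\nu$.

We first show that $Z$ fluctuates on the scale $a$. Replace $Z_1$ by an independent copy $Z_1'$, and call the resulting variables $W'$ and $U'$. Then
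\[
U'-U=2\ip B{Z_1-Z_1'}+|W|^2-|W'|^2,
\]
so $E|\ip B{Z_1-Z_1'}|=O(a)$. Since $E|B|^2$ is bounded, $E|\ip By|$ converges uniformly over unit vectors $y$ to $\int|\ip vy|\,\mathrm d\nu\ge1/d$. Independence and Jensen's inequality now give $E|Z-z|\le E|Z_1-Z_1'|=O(a)$.

Put $Y_i=(Z_i-z)/a$, $\tilde B=B+(n-1)z$ and $H=(|\tilde B|^2-1)/(2a)$. Then
\[
-\frac U{2a}=H+\Bigl\langle\tilde B,\sum_{i<n}Y_i\Bigr\rangle+\frac a2\Bigl|\sum_{i<n}Y_i\Bigr|^2 .
\]
The variables $U/a$, $\tilde B$ and $Y_i$ are tight, and hence so is $H$. Along a subsequence, $(\tilde B,H),Y_1,\dots,Y_{n-1}$ converge jointly in law to independent variables $(v,H^*),Y_1^*,\dots,Y_{n-1}^*$, where $v$ has law $\nu$. So $-U/(2a)$ converges in law to
\[
\Lambda=H^*+\sum_{i<n}\ip v{Y_i^*}.
\]
Since $\Pr(U>0)\to0$, we have $\Lambda\ge0$ almost surely.

Let $Q$ be the closed convex hull of the support of $-Y_1^*$. The PDF of $Y_1$ is at most $a^dM/(1-q)$, which tends to $r_d^d$. So $Y_1^*$ has a PDF bounded by $r_d^d$, and $\vol Q\ge r_d^{-d}$. By independence, $\Lambda\ge0$ implies that $H^*\ge(n-1)h_Q(v)$ almost surely.

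The set $Q$ is bounded. Otherwise it would contain a ray in some direction $y$, and $h_Q$ would be infinite on $\{v:\ip vy>0\}$, a set of positive $\nu$-measure. Using Fatou's lemma, $Ev=0$ and Lemma \ref{width}, we obtain
\[
\liminf\frac{EU_-}{2a}\ge E\Lambda\ge(n-1)\int h_Q\,\mathrm d\nu\ge n-1 .
\]
Lemma \ref{remainder} now gives $\Delta\ge(\gamma-o(1))m^{-1/d}$, contrary to (\ref{fail}).

\emph{Lower bound for $n<d$.} Here $d\ge3$. Let $v_0,\dots,v_d$ be as in (\ref{simplex}), and put $a'=a(1+\sqrt a)$. Let $Z^\circ$ be uniform on the regular simplex $\{y:\ip y{v_i}\ge-a'\text{ for all }i\}$, which has volume $(1+\sqrt a)^d(1-p)/M$. Let $B^\circ$ be uniform on the union of the $d+1$ cylinders
\[
\bigl\{(1+(n-1)a'+t)v_i+y:\ 0\le t\le a^{4/3},\ y\perp v_i,\ |y|\le a^{2/3}\bigr\}.
\]
Let $\xi$ equal $B^\circ$ with probability $q'$ and $Z^\circ$ otherwise, where $q'$ is chosen so that $E|\xi|^2=p$. Since $E|B^\circ|^2=1+2(n-1)a+o(a)$ and $E|Z^\circ|^2=O(a^2)$,
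\[
q'=p\bigl(1-2(n-1)a+o(a)\bigr).
\]
The law of $\xi$ is invariant under the symmetry group of the simplex, which acts irreducibly. So $E\xi=0$ and $E\xi\xi^T=pI/d$. For small $a$, the PDF is at most $M$ on the simplex because $p-q'=O(a)$. On the cylinders it is $O(a^{-(2d+2)/3})=o(M)$.

If exactly one summand lies in a cylinder, say the $i$th cylinder, then $\ip S{v_i}\ge1$. If $j$ summands do, with $2\le j\le n\le d-1$, then (\ref{simplex}) gives $|S|^2\ge2(d-1)/d-o(1)>1$. Hence
\[
\Pr(D_\epsilon)\ge1-(1-q')^n=G_n(V)-(\gamma+o(1))m^{-1/d}.
\]
This completes the proof.\qed

\medskip
We next allow every value of $m$, with an error that vanishes in high dimension.

\begin{prop}(Markov's inequality for i.i.d.\ sums)\label{markov}\\
Let $Y_1,\dots,Y_n\ge0$ be i.i.d.\ with mean at most $b$. If $t>0$ and $t\ge2nb$, then $\Pr(\sum_iY_i\ge t)\le1-(1-b/t)^n$.
\end{prop}
This is proved in \cite{lms}.

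\begin{theorem}(uniform formula in high dimension)\label{high}\\
Let $\epsilon^2\ge3d$, and suppose that $\theta\eqdef(m\omega_d)^{-2/d}/(d+2)\le1$. For every $n\ge1$,
\[
\biggl|C_{n,d}(\epsilon,m)-G_n\Bigl(\frac{d(1-\theta)}{\epsilon^2-d\theta}\Bigr)\biggr|\le\frac{10}{d^{1/3}}\cdot\frac d{\epsilon^2}.
\]
\end{theorem}
There is no admissible law when $\theta>1$, as (\ref{EY}) below shows. Also $\theta\sim1/(2\pi e\,m^{2/d})$ as $d\to\infty$, so the constant $2\pi e$ of \cite{nishiyama} enters the optimal bound.

\medskip
\noindent\textbf{Proof.}
Assume $\mu=0$ and $\Sigma=I$. Put
\[
\alpha=d^{-1/3},\qquad g=\epsilon^2-d\theta\ge\tfrac23\epsilon^2,\qquad x=d(1-\theta)/g\le V .
\]
Both quantities being compared lie in $[0,V]$, so we may assume $d\ge1000$. Let $R^2=(d+2)\theta$, so that $\vol(R\mathbb B)=1/m$. Write $n|\bar X|^2=A+\Gamma$, where
\[
A=\frac1n\sum_i|X_i|^2,\qquad\Gamma=\frac1n\sum_{i\ne j}\ip{X_i}{X_j}.
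\]
Since $E\Gamma^2\le2d$,
\begin{equation}\label{cross}
\Pr(|\Gamma|>\alpha g/2)\le\frac{8d}{\alpha^2g^2}\le18\alpha V^2\le6\alpha V .
\end{equation}

For the upper bound, put $Y_i=(|X_i|^2-R^2)_+$. The bound on the PDF gives
\begin{equation}\label{EY}
EY_i\le d-R^2+m\int(R^2-|y|^2)_+\,\mathrm dy=d(1-\theta).
\end{equation}
If $D_\epsilon$ occurs and $|\Gamma|\le\alpha g/2$, then $\frac1n\sum_iY_i\ge g-\alpha g/2-2\theta\ge(1-\alpha)g$. The function $G_n$ is $1$-Lipschitz on $[0,1]$. So Proposition \ref{markov} and (\ref{cross}) give
\[
\Pr(D_\epsilon)\le G_n\bigl(x/(1-\alpha)\bigr)+6\alpha V\le G_n(x)+8\alpha V .
\]

For the lower bound, let $Z^\circ$ be uniform on $R\mathbb B$. Then $|Z^\circ|^2$ has mean $d\theta$ and variance $4d\theta^2/(d+4)\le4$. Let $B^\circ$ be uniform on the shell $b^2\le|y|^2\le(1+\alpha)b^2$, where $b^2=d\theta+n(1+\alpha)g>R^2$. The shell has volume at least $1/m$, since $(1+\alpha)^{d/2}\ge2$.

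Let $X$ equal $B^\circ$ with probability $q'=d(1-\theta)/(E|B^\circ|^2-d\theta)$, and $Z^\circ$ otherwise. Then $X$ has mean $0$, covariance $I$ and PDF at most $m$. From $E|B^\circ|^2-d\theta\le(1+3\alpha)ng$ we get $nq'\ge x-3\alpha V$.

Condition on which observations lie in the shell, and suppose there is at least one. Then $nA$ is stochastically at least $b^2+\sum_{i<n}|Z_i^\circ|^2$. This variable has mean $n(\epsilon^2+\alpha g)$ and variance at most $4n$. So $A<\epsilon^2+\alpha g/2$ has conditional probability at most $16/(\alpha g)^2\le\alpha V$. Together with (\ref{cross}), this gives
\[
\Pr(D_\epsilon)\ge G_n(nq')-7\alpha V\ge G_n(x)-10\alpha V ,
\]
as required.\qed

\subsection{A discrete extremal distribution in the plane}
For $d=2$, the remainder in Lemma \ref{remainder} is strong enough to solve the problem beyond the critical sample size.

\begin{theorem}(2-dimensional optimal Chebyshev's inequality)\label{plane}\\
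There is an absolute constant $\epsilon_0$ such that, for all $n\ge1$ and $\epsilon\ge\epsilon_0$,
\[
C_{n,2}(\epsilon)=1-\sum_{0\le k\le n/3}\frac{n!}{(k!)^3(n-3k)!}\Bigl(\frac p3\Bigr)^{3k}(1-p)^{n-3k},\qquad p=\frac2{n\epsilon^2}.
\]
\end{theorem}
\noindent\textbf{Proof.}
Identify $\mathbb R^2$ with $\mathbb C$. Let $\xi$ equal each cube root of unity with probability $p/3$, and $0$ otherwise. Then $S$ lies in the hexagonal lattice, and $|S|<1$ exactly when the three roots occur equally often. This law attains the stated value.

Now let $\xi$ be arbitrary and $V\le1/9$. By Theorem \ref{main}, we may assume $n\ge3$. Let $\pi_j=\Pr(|S|<1\mid N=j)$. Let $M_j$ be the probability that $j$ independent uniform cube roots of unity have sum $0$. Put $\eta=\Delta/V^2+\pi_2$. We claim that, with an absolute constant,
\begin{equation}\label{claim}
\pi_j\ge M_j-O(j^2\eta)\qquad(3\le j\le n).
\end{equation}

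The claim implies the theorem. Indeed, $\Pr(N=2)\ge V^2/6$ and $\sum_{j\ge3}j^2\Pr(N=j)=O(V^3)$, so
\[
\Pr(|S|<1)\ge(1-p)^n+\sum_{j\ge3}\Pr(N=j)M_j+\eta\bigl(V^2/6-O(V^3)\bigr).
\]
The last term is nonnegative for small $V$. As $p\le q\le1/n$, we also have $\Pr(N=j)\ge\binom njp^j(1-p)^{n-j}$ for $j\ge1$. This gives the required bound.

To prove (\ref{claim}), we may assume $\eta\le1$. By (\ref{stable}), $s$, $u^2/\lambda^2$ and $E|U|$ are $O(\eta)$. Let $\tilde B=B+(n-1)z$ and $\zeta=\tilde B/|\tilde B|$, with $\zeta=1$ if $\tilde B=0$. Since $E[U\mid B]=1-|\tilde B|^2-E|W-EW|^2$, we have $E\bigl|1-|\tilde B|^2\bigr|=O(\eta)$. With (\ref{moments}), this gives
\[
E|\tilde B-\zeta|+E|\tilde B-\zeta|^2=O(\eta),\qquad|E\zeta|=O(\sqrt\eta).
\]

Given $N=2$, write $S=\tilde B_1+\tilde B_2+\tilde W$. Here $\tilde W$ is independent of $(\tilde B_1,\tilde B_2)$, $|E\tilde W|=u$ and $E|\tilde W|^2=O(\eta)$. Put $c=\ip{\zeta_1}{\zeta_2}$ and $F=(1-c)(|S|^2-1)$. Then
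\begin{equation}\label{F}
F=(1-c)\bigl(1+2c+2\ip{\zeta_1+\zeta_2}{\tilde W}\bigr)+F_0,\qquad E|F_0|=O(\eta).
\end{equation}
The $2\times2$ matrix $E\zeta\zeta^T$ has trace $1$, so $Ec^2=\operatorname{Tr}\bigl((E\zeta\zeta^T)^2\bigr)\ge1/2$. Hence
\[
E(1-c)(1+2c)\le|E\zeta|^2,\qquad E(1-c)(\zeta_1+\zeta_2)=2(I-E\zeta\zeta^T)E\zeta .
\]
It follows that $EF\le O(\eta)$. Since $EF_-\le2\pi_2$, we get $E|F|=O(\eta)$.

Take the conditional expectation of (\ref{F}) given $\zeta_1,\zeta_2$. This yields $E(1-c)|1+2c+y|=O(\eta)$, where $y=2\ip{\zeta_1+\zeta_2}{E\tilde W}$ and $|y|\le4u$. The variable $1+2c+y$ is bounded and $u^2=O(\eta)$. Using $1-\cos3\phi=(1-\cos\phi)(1+2\cos\phi)^2$, we conclude that
\[
1-|E\zeta^3|^2=E(1-c)(1+2c)^2=O(\eta).
\]

Rotate the plane so that $E\zeta^3$ is real and nonnegative. Let $\chi$ be a cube root of unity nearest to $\zeta$. Then $E|\zeta-\chi|^2\le E|\zeta^3-1|^2=O(\eta)$. Hence $E|B-\chi|^2=O(\eta)$ and $|E\chi|=O(\sqrt\eta)$. The three values of $\chi$ therefore have probabilities $w_i=1/3+O(\sqrt\eta)$. These sum to $1$, so $27w_0w_1w_2=1-O(\eta)$.

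Given $N=j$, the roots $\chi_i$ attached to the large summands have sum $0$ with probability $M_j(27w_0w_1w_2)^{j/3}\ge M_j-O(j\eta)$. The vector $S-\sum_i\chi_i$ has second moment $O(j^2\eta)$, so its norm is less than $1$ except with probability $O(j^2\eta)$. This proves (\ref{claim}).\qed

\section{Conclusion}
For $\epsilon\ge3\sqrt d$, the optimal Chebyshev bound for an i.i.d.\ mean in $\mathbb R^d$ is $1-(1-d/(n\epsilon^2))^n$ up to a sample size $K(d)=(\Theta(d))^{d/2}$, and it is strictly smaller after that. For $2\le n<d$, the first-order gain from a large known supremum of the PDF is realized by spreading the central mass over a regular simplex. In high dimension, a ball and a shell are asymptotically extremal for every feasible supremum.

Several questions remain open. We have not optimized the constant $3$, although some restriction is needed: for $d=1$, $n=2$ and $\epsilon=\sqrt2$, random signs give $\Pr(D_\epsilon)=1/2>G_2(1/2)$. The constants $c_d$ and $\epsilon_0$ are not explicit, and Theorem \ref{iso} is only an upper bound when $n\ge d$. The exponential growth rate of $\omega_dK(d)$ is also undetermined. By Theorem \ref{packing}, a positive rate would give sphere packings exponentially denser than $2^{-d}$.

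\end{document}
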